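# Watermarking Language Models with a Bounded Beam

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model watermark needs entropy, and a detector that sees neither the model nor the prompt does not know where that entropy lies. We study how much entropy is needed when the generator may evaluate at most $N$ prefixes at each position. Token-by-token watermarks have width $N=1$, and their known guarantees for arbitrary models require entropy of order $\sqrt n$ in an $n$-token response.

For every sufficiently large $N$, we construct a width-$N$ watermark that preserves the distribution of a whole response exactly. For fixed width, vocabulary and error rates, it needs entropy only of order $n^{1/(\log_2N-O(\log\log N))}$. Conversely, fix a false positive rate below $N^{-C}$, where $C$ is an absolute constant. Then every width-$N$ watermark that outputs only texts the model can produce fails on some model with entropy of order $n^{1/(\log_2N+O(\log\log N))}$.

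We also determine the capacity at entropy $N^{-\theta}$ per token as $N\to\infty$. The best false positive exponent is a fraction $1/\Phi(\theta)$ of the entropy, where $\Phi$ interpolates $2^\theta$ linearly between the integers. Our results are worst-case over models and concern unedited text.

## 1 Introduction

Watermarks identify machine-generated text by correlating the random choices of a language model with a secret key (Aaronson and Kirchner, 2022; Kirchenbauer et al., 2023). They are hardest to embed when there are few such choices, as in code or in the answers of instruction-tuned models.

We seek three properties. The watermark should *preserve the distribution* of the entire response. It should be detectable from *little entropy*, without the model or the prompt. Generation should be *fast*, with one decoding step per token and a bounded batch size.

Existing schemes trade these properties against each other. Chao et al. (2024) send an error correcting code through a correlated sampling channel and bound its errors by the average entropy of the model. They observe that optimal decoding would need the model's probabilities, and leave the choice of code open. Christ, Gunn and Zamir (2024) give a token-by-token scheme that works for every model once the response has entropy of order $\sqrt n$. Selecting among complete responses needs much less entropy, but takes about $1/\alpha$ responses at false positive rate $\alpha$. Giboulot and Furon (2024) and Bahri and Wieting (2024) take an intermediate route, repeatedly choosing among $N$ continuations of a fixed length.

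We know of no guarantee below $\sqrt n$ for arbitrary models at a batch size independent of $n$ and $\alpha$. We ask what the best generator and detector can achieve with batch size $N$. Appendix A discusses further related work.

**Contributions.**

1. **Detection from little entropy.** For large $N$, our *checkpoint watermark* is exactly distortion-free and needs entropy of order $s(n/s)^\gamma$ at false positive rate $2^{-s}$. Here $1/\gamma=\log N-O(\log\log N)$, and the hidden factor depends only on $N$ and the vocabulary size. Thus a constant batch size replaces $\sqrt n$ by any fixed positive power of $n$.
2. **A matching limit.** For $s\ge C\log N$, the exponent $\gamma$ is optimal up to a factor tending to one as $N\to\infty$. The bound covers every code, hash window and detector, and every width-$N$ generator whose outputs are possible under the model. The hard models place their entropy on a random Cantor set.
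3. **An exact capacity formula.** For a fixed vocabulary and entropy $h=N^{-\theta}$ per token, we find the limiting fraction of the entropy that can be turned into evidence. It is $1/2$ at width $1/h$, $1/4$ at width $h^{-1/2}$, and $1/8$ at width $h^{-1/3}$.

**Notation.** Logarithms are to base two, and $[n]=\{1,\dots,n\}$. The vocabulary $\mathcal V$ is finite, with $|\mathcal V|\ge2$. We write $w=\lceil\log N\rceil$ and $a_+=\max(a,0)$. The letter $C$ denotes absolute constants.

## 2 Background

### 2.1 Watermarks and Width

A model $P$ assigns a next-token distribution $P(\cdot\mid x)$ to every string $x$ of length less than $n$. The prompt is part of the model. We write $P(x)$ for the probability that a response begins with $x$.

**Definition 2.1.** A *watermark* consists of a random key whose law does not depend on $P$, a generator and a detector. The generator receives the key, evaluates $P(\cdot\mid x)$ at strings of its choice, and outputs $X\in\mathcal V^n$. It may evaluate or output a string only after evaluating all its proper prefixes. The detector receives only the key and a text. The watermark

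- has *level* $\alpha$ if every fixed text is accepted with probability at most $\alpha$;
- is *distortion-free* if $X\sim P$ for every $P$, over the key and the generator's coins;
- has *width* $N$ if it never evaluates more than $N$ strings of any one length.

Beam search with $N$ beams has width $N$. Any scheme that sends a codeword through a token-by-token channel has width one. Our generators move from left to right in $n$ batched steps, while our lower bounds also allow backtracking.

The *surprisal*, or empirical entropy, of a text is $H(x)=\log(1/P(x))$. Its mean is the entropy of $P$. A token is a *surprise* if it is not the most likely next token, with ties broken in a fixed order. Every surprise has conditional probability at most $1/2$.

### 2.2 Sampling by a Race

Our key is a table of independent $\mathrm{Exp}(1)$ variables $\xi(x)$, one for each nonempty string of length at most $n$. This is the usual idealization of a pseudorandom function. For a text $x$ we write $\xi_t=\xi(x_{1:t})$.

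Consider $k$ candidate strings, where $x$ occurs $c(x)$ times. A *race* selects the string minimizing $\xi(x)/c(x)$, and then a uniformly random copy of it (Aaronson and Kirchner, 2022; Bahri and Wieting, 2024). If these key entries are independent of the list, the winner is uniform among the $k$ candidates. Moreover,

$$\xi(\text{winner})=\frac{c(\text{winner})}{k}\,U,\qquad U\sim\mathrm{Exp}(1),\tag{1}$$

with $U$ independent of the list and the winner. Small key entries are therefore evidence of a watermark.

### 2.3 The Tree of Positions

We divide a text into *blocks* of $2^d-1$ positions, numbered within each block. Let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$. The positions of a block form a binary search tree with root $2^{d-1}$, in which the subtree of $t$ is

$$J_t=\{u:|u-t|<2^{\nu(t)}\}.$$

A nonempty interval $W$ has a unique element $\operatorname{top}(W)$ maximizing $\nu$, which is the lowest common ancestor of $W$. Hence

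$$\operatorname{top}(W)\in J_u\iff W\subseteq J_u.\tag{2}$$

For a set $S$ of positions, $\operatorname{anc}(S)$ consists of $S$ and all its ancestors.

## 3 Checkpoint Watermark

### 3.1 Simple Watermark

A simple watermark samples $N$ continuations of a fixed length, races them, and repeats. Each race gives about $\log N$ bits of evidence if the continuations are distinct. When entropy is sparse, however, most races give nothing, and the detector must pay to identify the useful ones.

The following heuristic explains our exponent. Identifying a set $S$ of positions costs about $|\operatorname{anc}(S)|$ bits. Suppose the surprises lie on a Cantor set that splits in two every $z$ levels of the tree. The set has $n^{1/z}$ points, and each additional race costs $z$ bits to locate. Racing is then profitable when $z<\log N$.

For general models, the generator must find cheap positions for its races without knowing the future. It must also do so without distorting the text, although the future depends on which candidate wins.

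### 3.2 Full Watermark

Generation proceeds in *rounds*. A round is specified by a stopping rule for continuations of the text so far, and by *pools* $\mathcal C_t$. Each $\mathcal C_t$ is a set of continuations through position $t$ that have not stopped before $t$.

> **Algorithm 1: Round.** Start with $N$ copies of the text so far, and call one the leader. At each following position $t$:
>
> 1. Extend every candidate by an independently sampled token.
> 2. If the leader is in $\mathcal C_t$, race the candidates in $\mathcal C_t$ and make the winner the leader.
> 3. If the leader stops at $t$, return it. Otherwise discard the candidates that stop at $t$.

Given a target level $2^{-s}$, let $d$ be the least integer with $2^d-1\ge n/s$. There are then at most $s$ blocks. Set

$$\kappa=w-7\log w-22,\qquad L=\Big\lceil\frac d{\kappa-2}\Big\rceil,\qquad M=(w+1)\,w\,2^L,$$

where $N$ is large enough that $\kappa\ge4$.

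> **Algorithm 2: Generation.** Produce the text in *epochs*. An epoch ends at its $M$th surprise or at the end of the block. For each epoch:
>
> 1. Draw $j$ uniformly from $[L]$ and put $m=w2^j$. Draw $o$ uniformly from $\{0,\dots,m-1\}$.
> 2. Run Algorithm 1 repeatedly. A round stops at the next surprise whose number within the epoch is congruent to $o$ modulo $m$, or at the end of the epoch.
> 3. In each round, let $\mathcal C_t$ contain the continuations that do not stop at or before $t$ and have fewer than $w$ surprises from the start of the round through position $t^-$.

Thus, once a candidate has collected $w$ surprises and entered a race, it races again only at positions higher in the tree. The position of its last race is its *checkpoint*.

The detector averages over the possible sets of checkpoints.

> **Algorithm 3: Detection.** Put $\eta=1/w$.
>
> 1. Compute the scores $f_t=\xi_t^{\eta-1}/\Gamma(\eta)$. Pad the last block with scores equal to one.
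> 2. For each position $t$, let $E'$ and $E''$ be the values of its children, or one if $t$ is a leaf. Compute
> $$E_t=(1-3\eta)\frac{E'+E''}2+\eta\,\big(1+E'E''+f_tE'E''\big).$$
> 3. Let $E$ be the product of the values at the roots. Accept if $E\ge2^s$.

Detection takes $n$ key look-ups and $O(n)$ arithmetic operations.

## 4 Theoretical Results

We begin with the properties of a round and of the detector. All proofs are in Appendix B. In the first lemma, probabilities are conditional on everything before the round.

**Lemma 4.1.** *The continuation $Z$ returned by Algorithm 1 has the law of a sample from the model, stopped by the given rule. If $t$ is the last position at which $z$ belongs to a pool, then*

$$\mathbb E[\xi_t\mid Z=z]\le\frac{1/N+P(z_{\le t})}{P(\mathcal C_t)}.$$

**Lemma 4.2.** *Let $w\ge6$. If the nonnegative scores $f_t$ are independent with mean one, then $\mathbb E[E]=1$. For any nonnegative scores on $B$ blocks and any set $S$ of positions,*

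$$\log E\ge\sum_{t\in S}(\log f_t-4\log w)-\Big(1+\frac6w\Big)|\operatorname{anc}(S)|-B\log w.$$

For a fixed text, the scores of Algorithm 3 are independent with mean one. Hence $\min(1,1/E)$ is a valid $p$-value. We next bound the entropy needed to make it small.

**Theorem 4.3 (Sufficient entropy).** *There are absolute constants $C$ and $N_0$ with the following property. For $N\ge N_0$ and integers $1\le s\le n$, Algorithms 2 and 3 form a distortion-free watermark of width $N$ and level $2^{-s}$. For every model,*

$$\mathbb P\Big[H(X)\ge Cw^5\log|\mathcal V|\cdot s\Big(\frac ns\Big)^{\gamma_+}\text{ and }X\text{ is not accepted}\Big]\le2^{1-s},$$

*where $\gamma_+=1/(\log N-C\log\log N)$.*

The theorem makes no assumption on how the entropy is spread through the text, or on how its location depends on earlier tokens. The next result shows that the exponent is asymptotically optimal.

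**Theorem 4.4 (Necessary entropy).** *There is an absolute constant $C$ with the following property. Let $N\ge2$ and $C\log N\le s\le n$. Consider any watermark of width $N$ and level $2^{-s}$ such that $P(X)>0$ almost surely for every model $P$. There is a model on which its output is accepted with probability at most $2^{-s/4}$, although every possible response satisfies*

$$H(x)\ge\frac s{32}\Big(\frac ns\Big)^{\gamma_-},\qquad\gamma_-=\frac1{\log N+2\log\log N+C}.$$

The condition $P(X)>0$ holds for distortion-free watermarks and for those that add finite biases to the logits. It also holds for the scheme of Chao et al. (2024), so no choice of code removes that scheme's polynomial entropy requirement. Some lower bound on $s$ is needed, since one race among $N$ distinct complete responses already gives about $\log N$ bits.

When the width is polynomial in the inverse entropy rate, we can determine the leading constant as well.

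**Definition 4.5 (Capacity).** Let $\mathsf C(h,N)$ be the supremum of the rates $R$ for which there are distortion-free watermarks of width $N$ and level $2^{-Rn}$ satisfying

$$\sup_P\ \mathbb P[H(X)\ge hn\text{ and }X\text{ is not accepted}]\to0\qquad(n\to\infty).$$

**Theorem 4.6 (Capacity).** *Fix the vocabulary and $\theta>0$, and let $h=N^{-\theta}$. Then*

$$\lim_{N\to\infty}\frac{\mathsf C(h,N)}h=\frac1{\Phi(\theta)},\qquad\Phi(\theta)=2^{\lfloor\theta\rfloor}\big(1+\theta-\lfloor\theta\rfloor\big).$$

The function $\Phi$ has a corner at every positive integer. At each corner, the hard model in our proof gains one more level of its Cantor set.

## 5 Discussion

We identified the entropy exponent for watermarks of large bounded width, and their capacity at polynomial width. Both are governed by the cost of locating the entropy in the text.

The constant $N_0$ in our proof is far too large for practice, and the exponents for small widths such as two remain open. Our lower bounds limit the number of evaluations at each position. They do not cover generators that concentrate an average budget on a few positions. Distortion-freeness here refers to a single response, averaged over the key.

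Our detector hashes whole prefixes and is therefore sensitive to edits. Testing every text within $r\le n$ edits gives robustness at a cost of $O(r\log(n|\mathcal V|))$ bits of evidence, but takes time exponential in $r$. An efficient robust version would be of interest.

## A Further Related Work

**Selecting among candidates.** The closest constructions are those of Giboulot and Furon (2024) and Bahri and Wieting (2024). The latter prove an entropy-dependent guarantee for one-token continuations, and derive optimal tests when the candidates are distinct. Chen et al. (2026) watermark pairs of tokens by evaluating several branches together. Yossef et al. (2026) note that selecting among $N$ complete outputs gives power at most $N\alpha$. Theorem 4.4 allows any number of selection steps and full access to next-token probabilities.

**Statistical limits and robustness.** Huang et al. (2023) characterize optimal couplings without restricting generation. Guo et al. (2026) give achievable multi-bit rates for a decoder with partial knowledge of the model. Kuditipudi et al. (2024), Christ and Gunn (2024) and Mazor et al. (2026) obtain robustness guarantees that we do not, under stronger entropy assumptions.

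**Techniques.** Our scores are power calibrators, as in Vovk and Wang (2021), and the recursive mixture follows the idea of context-tree weighting (Willems et al., 1995). Our hard models are related to memories with defective cells (Kuznetsov and Tsybakov, 1974) and to the random channels of Dedić et al. (2009). The moment bound in Lemma B.1 is a form of the inequalities of Rosenthal (1970) and Burkholder (1973). We prove the form that we need.

## B Proofs

### B.1 Proof of Lemma 4.1

Sample the $N$ continuations in advance, each up to its stopping time. Keep the leader in slot 1, so that a race swaps slot 1 with the winner's slot.

We claim that the $N$-tuple is i.i.d. after every step. Condition on the set of slots in $\mathcal C_t$. The continuations in these slots are i.i.d. and independent of the others. The race reads only key entries for strings ending at position $t$, and these are independent of the tuple. It therefore swaps slot 1 with an independent uniform slot of the set, which preserves the law. This proves the claim, and with it the first statement.

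A continuation can gain or lose the lead only where it belongs to a pool. Hence $Z=z$ exactly when slot 1 holds $z$ just after step $t$. Condition on this event and put $\sigma=P(\mathcal C_t)$. The pool size $k$ satisfies $k-1\sim\mathrm{Bin}(N-1,\sigma)$, so $\mathbb E[1/k]\le1/(N\sigma)$. Given $k$, the multiplicity $c$ of $z_{\le t}$ satisfies $c-1\sim\mathrm{Bin}(k-1,P(z_{\le t})/\sigma)$. By (1),

$$\mathbb E[\xi_t\mid Z=z]=\mathbb E[c/k]\le\frac1{N\sigma}+\frac{P(z_{\le t})}\sigma.\qquad\blacksquare$$

### B.2 Proof of Lemma 4.2

The variables $f_t,E',E''$ depend on disjoint sets of scores. The first claim follows by induction.

For the second, note that every value is at least $\eta$. At each node of $\operatorname{anc}(S)$, keep one term of the recursion.

- A node $t\in S$ contributes a factor of at least $\eta^3f_t$, including its children outside $\operatorname{anc}(S)$.
- A node outside $S$ with two children in $\operatorname{anc}(S)$ contributes $\eta$. There are at most $|S|$ such nodes, because the leaves of $\operatorname{anc}(S)$ lie in $S$.
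- Every other node contributes $(1-3\eta)/2\ge2^{-1-6\eta}$.

A block disjoint from $S$ contributes at least $\eta$. Multiplying these factors gives the bound. $\blacksquare$

### B.3 Proof of Theorem 4.3

The width is $N$ by construction. Different rounds read key entries of different lengths, so Lemma 4.1 gives distortion-freeness. Lemma 4.2 and Markov's inequality give the level. It remains to bound the probability of a miss.

Call an epoch *complete* if it contains $M$ surprises. Its *main rounds* are the $R=M/m-1\ge w$ rounds that begin after its surprises numbered $o,o+m,\dots,o+(R-1)m$. Surprise number zero means the start of the epoch.

Consider a main round that reaches $m$ surprises. Let $W$ be the interval from its $w$th surprise up to, but excluding, its $m$th surprise, and put $t_*=\operatorname{top}(W)$. Since $t_*^-$ lies before $W$, the continuation belongs to $\mathcal C_{t_*}$. Every later $t\in W$ has $t^-\ge t_*$, so it belongs to no later pool. Thus $t_*$ is its checkpoint.

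Let $S$ be the set of checkpoints of the main rounds of a complete epoch. Call the epoch *cheap* if $|\operatorname{anc}(S)|\le\kappa R$. In Steps 1 and 2 we condition on everything before the epoch.

**Step 1: the checkpoints are often cheap.** The text of the epoch has the same law for every $(j,o)$, by Lemma 4.1. It is therefore independent of $(j,o)$. Fix a complete text, and let $\mu_u$ be the number of its surprises in $J_u$. Each position lies in at most $d$ subtrees, so $\sum_u\mu_u\le Md$.

By (2), $u\in\operatorname{anc}(S)$ only if $J_u$ contains the interval $W$ of some main round. That interval holds $m-w$ consecutive surprises. At most $(\mu_u-m+w+1)_+$ starting numbers qualify, and each is used with probability at most $1/m$. Writing $m_j=w2^j$, we obtain

$$\sum_{j=1}^Lm_j\,\mathbb P[u\in\operatorname{anc}(S)\mid j]\le\sum_{j=1}^L\min\{m_j,(\mu_u+w+1-m_j)_+\}\le\mu_u.$$

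For the last inequality, the $j$th term is the length of $[m_j,2m_j)\cap[0,\mu_u+w+1]$. These sets are disjoint and lie above $2w$.

It follows that $\mathbb E[m|\operatorname{anc}(S)|]\le Md/L$. Since $R\ge\frac w{w+1}\cdot\frac Mm$,

$$\mathbb E\,\frac{|\operatorname{anc}(S)|}R\le\Big(1+\frac1w\Big)\frac dL\le\kappa-1.$$

By Markov's inequality, the epoch is cheap with probability at least $1/\kappa\ge1/w$.

**Step 2: cheap checkpoints carry evidence.** Fix $(j,o)$, and consider one main round given its past. For a level $k$, let $F_k(t)$ be the probability that the round reaches $m$ surprises with $\nu(t_*)=k$ and $t_*\ge t$.

If $\nu(t)=k$, every such continuation belongs to $\mathcal C_t$, because $t\le t_*$ and $t^-\le t_*^-$. Hence $P(\mathcal C_t)\ge F_k(t)$. Also $P(z_{\le t_*})\le2^{-w}\le1/N$. Lemma 4.1 and Jensen's inequality give

$$\mathbb E\big[\sqrt{N\xi_{t_*}};\ \nu(t_*)=k\big]\le\sqrt2\sum_t\frac{F_k(t)-F_k(t+1)}{\sqrt{F_k(t)}}\le\sqrt2\int_0^1\frac{du}{\sqrt u}<3.\tag{3}$$

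Here the event on the left includes reaching $m$ surprises, and terms with $F_k(t)=0$ are omitted.

Let $k_1,\dots,k_R$ be the levels of the successive checkpoints, and put $k_0=d-1$. An in-order traversal of $\operatorname{anc}(S)$ uses each edge at most twice. A cheap epoch therefore satisfies $\sum_i|k_i-k_{i-1}|\le2wR$. The number of such sequences is at most

$$2^R\binom{2wR+R}R\le(12w)^R.$$

For each fixed sequence, apply (3) successively to the $R$ rounds. Markov's inequality and a union bound yield

$$\mathbb P\Big[\text{the epoch is cheap and }\prod_{t\in S}N\xi_t>(72w)^{2R}\Big]\le\Big(\frac{12w\cdot3}{72w}\Big)^R\le2^{-w}.$$

Call an epoch *good* if it is cheap and $\prod_{t\in S}N\xi_t\le(72w)^{2R}$. In that case $\sum_{t\in S}\log(1/\xi_t)\ge R(w-2\log w-14)$. Since $\Gamma(\eta)\le1/\eta$, we have

$$\log f_t\ge(1-1/w)\log(1/\xi_t)-\log w.\tag{4}$$

A good epoch thus contributes at least

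$$R(w-7\log w-15)-R(\kappa+6)=R\ge w$$

to the bound of Lemma 4.2. Contributions of different epochs may be added, because $|\operatorname{anc}(\cdot)|$ is subadditive.

**Step 3: many epochs.** Given the past, each epoch is good or incomplete with probability at least $1/w-2^{-w}\ge1/(2w)$. Call this a success, and count epochs beyond the end of the text as successes. By the Chernoff bound, the first $16ws$ epochs include at least $4s$ successes, except with probability $e^{-s}$.

Suppose this holds and $X$ has at least $D=16wsM$ surprises. Then all these epochs exist. At most one epoch per block is incomplete, so at least $3s$ are good. Lemma 4.2 gives $\log E\ge3sw-s\log w\ge s$, and the text is accepted.

**Step 4: from surprises to surprisal.** Given the model, a text is determined by the positions and values of its surprises. Since $D\ge s$, the number of texts with fewer than $D$ surprises is at most

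$$|\mathcal V|^D\sum_{i\le D}\binom ni\le\Big(\frac{n|\mathcal V|}s\Big)^D\Big(1+\frac sn\Big)^n\le\Big(\frac{en|\mathcal V|}s\Big)^D.$$

Those with $H(x)\ge D\log(en|\mathcal V|/s)+s$ have total probability at most $2^{-s}$.

Finally, $2^d\le4n/s$ gives $D\le Cw^3s(n/s)^{1/(\kappa-2)}$, and $\log(n/s)\le w^2(n/s)^{1/w^2}$. The theorem follows because

$$\frac1{\kappa-2}+\frac1{w^2}\le\frac1{\kappa-3}\le\gamma_+.\qquad\blacksquare$$

### B.4 Proof of Theorem 4.4

We use only two tokens, $0$ and $1$. A *pattern* $F$ labels each position as free or forced. Let $g$ be a uniformly random function from binary strings to bits. The model $P_{F,g}$ emits a fair bit at a free position. At a forced position following $x$, it emits $g(x)$. Every possible response has surprisal equal to the number of free positions.

**Reduction to an inequality.** Call a nonnegative function $r$ on binary strings *admissible* for $F$ if:

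- (a) $r(xb)\le2r(x)$ when the bit $b$ is at a free position;
- (b) $r(xb)\le r(x)$ when the bit $b$ is at a forced position;
- (c) the average of $r(xy)$ over the strings $y$ of any given length is at most $Nr(x)$.

Admissible functions form a convex cone. Moreover, $y\mapsto r(xy)$ is admissible for the part of the pattern after $x$.

Fix the key, including any coins of the detector. Say that $x$ is *reached* if $P_{F,g}(x)>0$ and the generator evaluates or outputs $x$. Put

$$r_F(x)=2^{|x|}\,\mathbb P[x\text{ is reached}],$$

where the probability is over $g$ and the generator's coins.

This function is admissible. An extension of $x$ can be reached only if $x$ is reached, which gives (a) and, by the width bound, (c). The event that $x$ is reached is independent of $g(x)$, because the generator learns $g(x)$ only by evaluating $x$. This gives (b).

Let $p=w+1$, and let $\|\cdot\|_p$ denote the norm under the uniform measure on strings of full length. Say that a random pattern of fixed length has *strength* at most $K$ if every family of admissible functions $(r_F)$ satisfies

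$$\|\mathbb E_Fr_F\|_p\le K\big(\mathbb E_F\,r_F(\varnothing)^p\big)^{1/p}.$$

Take such a pattern of length $n$, independent of $g$ and of the key. Let $\lambda$ be the fraction of binary texts accepted under a given key. At level $\alpha$ we have $\mathbb E\lambda\le\alpha$. Since the output is almost surely reached, Hölder's and Jensen's inequalities give

$$\mathbb E_{F,g}\,\mathbb P[X\text{ is accepted}]\le K\,\mathbb E\lambda^{1-1/p}\le K\alpha^{1-1/p}.\tag{5}$$

It remains to construct patterns with small strength and many free positions.

**Lemma B.1.**

1. *A run of $k$ free positions has strength at most $2^k$. A run of forced positions has strength at most $1$.*
2. *The concatenation of independent patterns of strengths at most $K_1,K_2$ has strength at most $K_1K_2$.*
3. *Place a pattern of strength at most $K$ in a uniformly random one of $T$ consecutive slots of its own length, and force all other positions. The result has strength at most $p\,(eN+KT^{1/p-1})$.*

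*Proof.* Part 1 follows from (a) and (b).

For part 2, fix a string $x$ on the first pattern. The function $y\mapsto\mathbb E_{F_1}r_{F_1F_2}(xy)$ is admissible for $F_2$. Therefore

$$\mathbb E_y\big(\mathbb E_{F_1,F_2}r_{F_1F_2}(xy)\big)^p\le K_2^p\,\mathbb E_{F_2}\big(\mathbb E_{F_1}r_{F_1F_2}(x)\big)^p.$$

Average over $x$, and apply the strength bound of $F_1$ for each value of $F_2$.

For part 3, index the functions by the slot $i$ and the pattern $F$. Put $c_{i,F}=r_{i,F}(\varnothing)$, normalized so that $\mathbb E_{i,F}c_{i,F}^p=1$. For a uniform string $x$, let $x_{\le i}$ denote its first $i$ slots, and set $Z_i=\mathbb E_Fr_{i,F}(x_{\le i})$.

By (b), we have $\mathbb E_{i,F}r_{i,F}(x)\le T^{-1}\sum_iZ_i$ and $r_{i,F}(x_{<i})\le c_{i,F}$. Property (c) and the strength bound then give

$$\mathbb E[Z_i\mid x_{<i}]\le N\,\mathbb E_Fc_{i,F},\qquad\sum_i\mathbb EZ_i^p\le TK^p.$$

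The bounds on the conditional means are deterministic and sum to at most $NT$.

Let $Y_i=Z_1+\dots+Z_i$. Since $Y_i\le\max\{\frac p{p-1}Y_{i-1},\,pZ_i\}$,

$$Y_i^p-Y_{i-1}^p\le pZ_iY_i^{p-1}\le ep\,Z_iY_{i-1}^{p-1}+p^pZ_i^p.$$

Take expectations and sum over $i$. The norm $y=\|Y_T\|_p$ satisfies

$$y^p\le epNT\,y^{p-1}+(pKT^{1/p})^p.$$

Hence $y\le epNT+pKT^{1/p}$, and dividing by $T$ proves the claim. $\square$

**The Cantor pattern.** Put

$$K=4pN,\qquad T=\big\lceil(K^2/N)^{p/(p-1)}\big\rceil.$$

Since $N^{1/(p-1)}\le2$, we have $T\le Cp^2N$.

A *doubling step* concatenates two independent copies of a pattern and places the result in one of $T$ slots. It doubles the number of free positions and multiplies the length by $2T$. By Lemma B.1 it preserves the strength bound $K$, because

$$p\,(eN+K^2T^{1/p-1})\le(e+1)pN\le K.$$

Start with $k=\lfloor\log K\rfloor$ free positions, and apply $j=\lfloor\log(n/s)/\log(2T)\rfloor$ doubling steps. Concatenate $B=\lfloor s/(4\log K)\rfloor$ independent copies. The assumption $s\ge C\log N$ ensures $B\ge1$, and hence $s/16\le Bk\le s/4$. The length is $Bk(2T)^j\le n$, and we pad it to $n$ with forced positions.

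The strength is at most $K^B\le2^{s/4}$. By (5) and $p\ge2$, some model in the family has acceptance probability at most $2^{-s/4}$. Its number of free positions is

$$Bk2^j\ge\frac s{32}\Big(\frac ns\Big)^{1/\log(2T)}\ge\frac s{32}\Big(\frac ns\Big)^{\gamma_-}.\qquad\blacksquare$$

### B.5 Proof of Theorem 4.6

**Upper bound on the capacity.** Keep $p$, $K$ and $T$ from Appendix B.4. Fix $\theta'=j+\varphi<\theta$, with $j\ge0$ an integer and $0\le\varphi<1$.

Start with $k=\lfloor(1+\varphi)\log N\rfloor$ free positions, placed in one of $\lceil N^{\varphi p/(p-1)}\rceil$ slots. By Lemma B.1, the strength is at most $K$. Apply $j$ doubling steps. The resulting pattern has length $N^{\theta'+o(1)}$, and its number of free positions is $k2^j=(1+o(1))\Phi(\theta')\log N$.

For large $N$, we can pad this pattern to length $\ell=\lfloor k2^j/h\rfloor-1$. Concatenate $\lfloor n/\ell\rfloor$ independent copies and pad to length $n$. For large $n$, every possible response has surprisal at least $hn$. By (5), an achievable rate must satisfy

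$$R\le\frac p{p-1}\cdot\frac{\log K}\ell=(1+o(1))\frac h{\Phi(\theta')}.$$

Let $\theta'\uparrow\theta$.

**A partition lemma.** For the matching construction, assign nonnegative masses to the points of $[2^d]$, and let $\mu(I)$ be the mass of a dyadic interval $I$. Define $v(I)=\mu(I)$ for a single point. For an interval with halves $I_0,I_1$, define

$$v(I)=\max\big\{\min(w,\mu(I)),\ v(I_0)+v(I_1)-1\big\}.\tag{6}$$

The two choices correspond to racing once on $I$ and to paying one bit to split it.

**Lemma B.2.** *We have $v([2^d])\ge\mu([2^d])/\Phi(d/w)$.*

*Proof.* The function $\Phi$ is convex, has slope at least one, and satisfies $\Phi(a+1)=2\Phi(a)$. For $a,u\ge0$, let $x$ be the fractional part of $u$, and put

$$G_a(u)=(\lfloor u\rfloor-1)\Phi(a)+\Phi(a+x)=\lfloor u\rfloor\psi(1)+\psi(x),$$

where $\psi(x)=\Phi(a+x)-\Phi(a)$. The function $G_a$ is increasing, and we use three further properties.

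First, $u\le G_a(u)\le u\Phi(a)$, since $x\le\psi(x)\le x\psi(1)$ on $[0,1]$.

Second, $G_a$ is superadditive. By convexity, $\psi(x)+\psi(x')$ is at most $\psi(x+x')$ if $x+x'<1$, and at most $\psi(1)+\psi(x+x'-1)$ otherwise.

Third, for $u\ge1$ and $0\le\delta\le1$,

$$G_a(u+\delta)\le(\lfloor u\rfloor-1)\Phi(a)+\Phi(a+x+\delta)\le G_{a+\delta}(u).$$

The first inequality is an equality if $x+\delta<1$. Otherwise it follows from $\Phi(a)+\Phi(a+x+\delta-1)\le\Phi(a+x+\delta)$.

We prove by induction that $\mu(I)/w\le G_{k/w}(v(I)/w)$ whenever $|I|=2^k$. If $k=0$ or $v(I)<w$, then $\mu(I)\le v(I)$, and the first property suffices. Otherwise, the induction hypothesis, superadditivity, (6) and the third property give

$$\frac{\mu(I)}w\le G_{(k-1)/w}\Big(\frac{v(I)+1}w\Big)\le G_{k/w}\Big(\frac{v(I)}w\Big).$$

Taking $k=d$ and using the first property proves the lemma. $\square$

**Lower bound on the capacity.** Fix an integer $b>\max\{\theta,3\Phi(\theta)\}$. Implied constants below may depend on $b$, $\theta$ and $\mathcal V$. Use blocks with

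$$d=\lceil\log(w^2/h)\rceil=(\theta+o(1))w.$$

The *mass* of a token is its surprisal, capped at $bw$. An epoch now ends when its mass reaches $bw$ or the block ends. Its total mass $\mu$ is therefore less than $2bw$. Let $A_t$ be its mass through position $t$.

The best partition in (6) depends on the whole epoch, which the generator has not yet produced. We show that it can be replaced by one of few plans, and then guess the plan.

*Step 1: plans.* A *rule* consists of integers $0\le y\le2bw$ and $0\le k<d$, together with one of two types. It specifies a round that stops at the first position $t$ divisible by $2^k$ with $A_t\ge y$, or at the end of the epoch.

- A *pooled* round is Algorithm 1 with $N'$ candidates, where $\mathcal C_t$ contains all continuations that have not stopped before $t$. We choose $N'$ in Step 3.
- A *direct* round has one candidate. After $x$, it emits the token $a$ minimizing $\xi(xa)/P(a\mid x)$.

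Both types sample from the model exactly. A *plan* is a list of at most $8b+1$ rules, after which the rest of the epoch is sampled normally. The number of plans is $Q=w^{O(1)}$.

Let $\xi_*$ be the key entry at the last position of a round. For a pooled round with stopping time $\tau$, we have $P(\mathcal C_t)=\mathbb P[\tau\ge t]$. Lemma 4.1 and the integral bound in (3) give

$$\mathbb E\sqrt{\frac{\xi_*}{1/N'+P(Z)}}\le2.\tag{7}$$

For a direct round, given its text, $\xi_*$ is an $\mathrm{Exp}(1)$ variable times the conditional probability of the last token.

*Step 2: every text has a suitable plan.* Fix the text of an epoch, and give mass zero to the other points of $[2^d]$. Unrolling (6) gives a dyadic partition whose set of split points is closed under taking ancestors. The *gain* of a piece is its mass if it is a single point, and its mass capped at $w$ otherwise. By Lemma B.2,

$$\text{total gain}-\#\{\text{split points}\}\ge\mu/\Phi(d/w).\tag{8}$$

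In particular, there are at most $2bw$ split points.

Merge consecutive pieces of mass below $w/2$ greedily, closing a group once its mass reaches $w/2$. Every other piece forms its own group. No two consecutive groups both have mass below $w/2$, so there are at most $8b+1$ groups. Call a group *large* if it is a single token of mass above $w$. Any other group has gain at most the minimum of $w$ and its mass.

Discard the groups of mass below two. Also discard the group containing the epoch's last token, unless it is large. This loses gain at most $w+O(1)$. The remaining groups end at split points $t_1<t_2<\cdots$ inside the epoch, and the integers $y_i=\lfloor A_{t_i}\rfloor$ are strictly increasing.

For a large group, use the direct rule $(y_i,0)$ and put $t_i'=t_i$. For any other group, let $t_i'$ be the top of the interval of epoch positions with $\lfloor A_t\rfloor=y_i$, and use the pooled rule $(y_i,\nu(t_i'))$. We call this list the *right plan* for the text, fixing one choice of partition for each text.

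On this text, round $i$ stops exactly at $t_i'$. For a pooled rule, this holds because $t_i'$ is the only multiple of $2^{\nu(t_i')}$ in its interval. The surprisal of the round is at least the mass of its group minus two. By (2), each $t_i'$ is $t_i$ or an ancestor of $t_i$. Hence $\operatorname{anc}(\{t_i'\})$ consists of split points.

*Step 3: guessing without distortion.* For each epoch, run $Qw$ *attempts* side by side, with $N'=\lfloor N/(Qw)\rfloor$. Each attempt has its own key table and an independent uniformly random plan. The total width is at most $N$.

Examine the attempts as they end, breaking ties by index. Suppose that $r$ attempts remain, including the current one.

- If $r\ge Q$, adopt the attempt with probability $Q/r$ if its plan is right for its text, and reject it otherwise.
- If $r<Q$, adopt it with probability $1/r$.

On adoption, abandon the other attempts and begin the next epoch.

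The text of an attempt has the model's law under every plan, and so is independent of the plan. Imagine completing all attempts. Given their texts, their plans are right independently with probability $1/Q$. Each examined attempt is therefore adopted with conditional probability $1/r$. The adopted attempt is uniform and independent of the texts, which proves distortion-freeness. Its plan is right unless it is among the last $Q-1$ attempts, an event of probability less than $1/w$.

*Step 4: the evidence.* Run Algorithm 3 with each score replaced by its average over the $Qw$ key tables. For a fixed text, these averages are still independent with mean one. Relative to any one table, they lose at most $\log(Qw)=O(\log w)$ bits each.

There are $w^{O(1)}$ rounds among the attempts of an epoch. By (7), the corresponding fact for direct rounds, and a union bound, the following holds with conditional probability at least $1-2/w$. The adopted plan is right, and each of its rounds satisfies

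$$\log(1/\xi_*)\ge\text{gain of its group}-O(\log w).$$

Call such an epoch *successful*. By (4), (8) and Step 2, it contributes at least

$$\frac\mu{\Phi(d/w)}-w-O(\log w)\ge\frac\mu{\Phi(d/w)}-2w$$

to the bound of Lemma 4.2, for large $N$.

Let $\bar\mu$ be the total mass of the response. There are $B=O(hn/w^2)+1$ blocks and at most $\bar\mu/(bw)+B$ epochs. There are never more than $n$ epochs. By Azuma's inequality, with probability tending to one uniformly over models, the number of unsuccessful epochs is at most $2/w$ times the number of epochs, plus $n^{2/3}$. Each has mass below $2bw$. Consequently, for fixed large $N$ and $n\to\infty$,

$$\log E\ge\bar\mu\Big(\frac1{\Phi(d/w)}-\frac3b\Big)-O\Big(\frac{hn}w\Big)-o(n).\tag{9}$$

It remains to compare $\bar\mu$ with $H(X)$. A token of probability $q<2^{-bw}$ has excess surprisal $\log(2^{-bw}/q)$, and $q\sqrt{2^{-bw}/q}\le2^{-bw}$. Hence

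$$\mathbb E\,2^{(H(X)-\bar\mu)/2}\le\big(1+|\mathcal V|2^{-bw}\big)^n.$$

With probability at least $1-2^{-\sqrt n}$, it follows that $H(X)-\bar\mu\le3n|\mathcal V|2^{-bw}+2\sqrt n$. Since $b>\theta$, we have $|\mathcal V|2^{-bw}=o(h)$ as $N\to\infty$. Together with (9), this gives

$$\liminf_{N\to\infty}\frac{\mathsf C(h,N)}h\ge\frac1{\Phi(\theta)}-\frac3b.$$

Letting $b\to\infty$ completes the proof. $\blacksquare$
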